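# Telling a perfect fit from chance is NEXP-hard for acyclic CP-nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting a linear order to pairwise comparisons over binary attributes, assuming only that the order extends some acyclic CP-net. The graph is not given and the number of parents is not bounded. Half of the examples can always be fitted. We prove that, for every constant $0<\eta<1/2$, it is NEXP-hard to distinguish samples that can be fitted entirely from samples of which no such order fits more than a fraction $1/2+\eta$. It follows that strong and weak compatibility with an acyclic CP-net are NEXP-complete. For samples of size $s$ that admit a perfect fit, a randomized polynomial-time algorithm reaches $1/2+\Omega(1/\log^2 s)$, whereas no problem in NP separates a perfect fit from $1/2+(\log s)^{-1/11}$. By contrast, deciding whether some acyclic CP-net *implies* the examples is in NP.

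## 1 Introduction

A system that recommends flats or films often knows its user only through past comparisons between alternatives described by attributes. To generalize from them it needs a hypothesis about her preferences. A common one is that the dependences between attributes are acyclic: the attributes can be listed so that the preferred value of each, all else being equal, depends only on the earlier ones. These local preferences form an acyclic CP-net [1].

Lang and Mengin [2] observed that a CP-net describes only part of the user's ranking. A learner should therefore look for a net that is *consistent* with the examples, rather than one that *implies* them. They obtained complexity results for nets without dependences [2, 3] and sufficient conditions for a fixed graph. They left open the problem of learning the graph together with the tables, and suggested giving up some examples to keep the net simple. The following example shows what a consistent learner has to exploit.

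*Example 1.* Over two attributes, suppose that $00$ and $11$ are both preferred to $01$ and $10$. Each attribute would have to depend on the other, so an order with acyclic dependences fits at most three of these four examples. Now use four attributes, replacing each $0$ by $01$ and each $1$ by $10$. The net in which every attribute prefers $1$ leaves the four outcomes pairwise incomparable, and all four examples can be fitted.

So the learner must keep certain outcomes incomparable. This is a condition on all sequences of flips between them, and it can constrain exponentially many table entries. We show that the resulting problem is NEXP-complete, and that no constant tolerance short of the trivial one makes it easier. Unless NEXP = PSPACE, there are even samples that an acyclic net fits perfectly, but on which every acyclic net with tables of polynomial circuit size does hardly better than chance. Implication behaves quite differently: if an acyclic net implies $m$ examples, then so does one with $m$ rows and a default per table.

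The closest earlier hardness results we know are at the level of NP. They concern consistency with separable nets [2, 3] and implication by nets of bounded in-degree [4]. Learning from queries or from swap examples is studied in [5, 6].

Our proof uses PCPs of proximity [7, 8] and expanders [9], and borrows several other ideas. Running a PCP of proximity on a partial assignment is done in [10], and threshold layers that resist adversarial faults appear in [11]. Lemma 1 uses the multi-scale graphs of [12, 13] and is related to gap instances for directed multicut [14]. Lemma 6 adapts the classical bound on the influences of a monotone function [15], and Proposition 1 iterates a crown decomposition [16].

Section 2 defines the problem and states the main theorem. Section 3 gives the positive results. Section 4 proves a small constant gap when the attributes come in prescribed layers. Section 5 removes the layers and widens the gap to the optimal one.

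## 2 The learning problem

### 2.1 CP-nets and improving sequences

There are $n$ binary attributes. We identify an outcome with the set of attributes that have value 1, write $+$ for union, and omit braces around single attributes.

An *acyclic CP-net*, or simply a *net*, consists of an order on the attributes and, for each attribute $X$, a table giving its preferred value as a function of the earlier attributes. We say that $X$ *prefers $c$ at $z$* if this value is $c$ in outcome $z$. An *improving flip* changes one attribute to its preferred value.

We write $a\leadsto b$ if a possibly empty sequence of improving flips leads from $a$ to $b$. This is a partial order, and its linear extensions, with improvement going upwards, are the *completions* of the net [1]. Outcomes $a,b$ are *comparable* if $a\leadsto b$ or $b\leadsto a$. Fixing the values of some attributes gives a net on the others, called a *restriction*.

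**Observation 1** *Let $P$ be a set of attributes disjoint from $z$. If all of them prefer 1 at $z$, then $z\leadsto z+P$. If all of them prefer 0 at $z$, then $z+P\leadsto z$.*

Indeed, one raises them from last to first, or lowers them from first to last.

### 2.2 Compatibility and accuracy

A *sample* $\mathcal E$ is a set of $m$ examples $a\succ b$ with $a\ne b$. Its size is $s=mn$. Following [2], $\mathcal E$ is

- *implied* by a net if $b\leadsto a$ for every example;
- *strongly consistent* with it if one completion satisfies all the examples;
- *weakly consistent* with it if $a\not\leadsto b$ for every example.

**Definition 1** *The* accuracy *of a linear order is the fraction of $\mathcal E$ that it satisfies. We write $\mathrm{acc}(\mathcal E)$ for the largest accuracy of a completion of an acyclic CP-net.*

Thus $\mathrm{acc}(\mathcal E)=1$ means that $\mathcal E$ is strongly consistent with some net. Also $\mathrm{acc}(\mathcal E)\ge1/2$ always holds: take a lexicographic order or its reverse.

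**Theorem 1** *For every constant $0<\eta<1/2$, it is NEXP-hard, under polynomial-time many-one reductions, to distinguish samples with $\mathrm{acc}(\mathcal E)=1$ from samples with $\mathrm{acc}(\mathcal E)\le 1/2+\eta$.*

We reduce from 3-colourability of a graph $\mathcal G$ whose vertices are bit strings and whose adjacency relation is given by a circuit of size $|\mathcal G|$. This problem is NEXP-complete [17].

## 3 What small CP-nets can achieve

### 3.1 Computing a CP-net that implies the examples

**Proposition 1** *If an acyclic CP-net implies $\mathcal E$, then so does one in which each table consists of at most $m$ rows, conditioned on partial assignments, and a default value. In this net every example has an improving sequence of at most $2m+n$ flips. Hence deciding whether some acyclic CP-net implies $\mathcal E$ is in NP.*

*Proof:* Let the order be $X_1,\dots,X_n$ and fix an improving sequence for each example. For $S\subseteq\mathcal E$, let $V_i(S)$ be the set of prefixes of length $i$ visited by the sequences of $S$. Put $S_{-1}=\mathcal E$. For $i=0,\dots,n$, choose $S_i\subseteq S_{i-1}$ maximizing $|S_i|-|V_i(S_i)|$.

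Comparison with the empty set gives $|V_i(S_i)|\le|S_i|$. Maximality gives $|V_i(T)\setminus V_i(S_i)|\ge|T|$ for all $T\subseteq S_{i-1}\setminus S_i$. By Hall's theorem, the examples $e\in S_{i-1}\setminus S_i$ have distinct representatives $u_e\in V_i(e)\setminus V_i(S_i)$. Such a $u_e$ is not a prefix of another representative, nor of a member of $V_j(S_j)$ with $j\ge i$.

Keep the table of $X_{j+1}$ on $V_j(S_j)$. For each $e\notin S_j$, add a row saying that, given $u_e$, the attribute prefers its value in the better outcome of $e$. These rows do not overlap, and there are at most $m$.

An example in $S_n$ keeps its sequence, which visits at most $m$ outcomes. For $e\in S_{i-1}\setminus S_i$, follow the old sequence on the first $i$ attributes only. This uses only retained rows. It visits at most $2m$ prefixes, none of them twice. On reaching $u_e$, flip the later attributes to their final values. ■

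### 3.2 Doing slightly better than chance

**Proposition 2** *Given $\mathcal E$ with $\mathrm{acc}(\mathcal E)=1$, a randomized polynomial-time algorithm finds a net, and an order on the outcomes of $\mathcal E$ that extends to a completion of it, with expected accuracy $1/2+\Omega(1/\log^2s)$.*

*Proof:* Suppose first that at least $2/3$ of the examples are swaps, that is, differ in one attribute. As in [4], repeatedly append an attribute whose swap examples are explained by a function of the attributes already chosen. The first unchosen attribute of a consistent net always qualifies. The lexicographic completion of the resulting net satisfies all the swaps.

Otherwise, choose a preferred value for each attribute independently at random. Choose $j$ uniformly in $\{1,\dots,\lceil\log_2n\rceil\}$, and put each attribute in a set $F$ with probability $2^{-j}$. Outcomes of $\mathcal E$ that agree on $F$ form a *cluster*. Let $\ell=\lceil2\log_2(2m)\rceil+8$, and give each cluster an independent uniform offset in $\{1,\dots,2\ell\}$. Rank the outcomes by three successive keys:

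1. the number of attributes of $F$ that have their preferred value;
2. the offset of the cluster plus the height of the outcome under $\leadsto$ among the outcomes of $\mathcal E$;
3. a fixed linear order extending $\mathcal E$.

This ranking respects $\leadsto$, so it extends to a completion. With probability $1/2$, reverse the net and the first two keys. An example is then always satisfied if it is tied on these two keys, and is satisfied with probability $1/2$ otherwise.

Take an example at Hamming distance $d\ge2$, and suppose that $2^{j-1}<d\le2^j$. With probability at least $1/64$, exactly two of its differing attributes are in $F$. So with probability at least $1/128$ the first keys tie and the clusters differ. A chain of $\ell$ steps has its ends at distance at least $\ell$, so some height reaches $\ell$ with probability at most $(2m)^22^{-\ell}\le1/256$. If none does, the offsets produce a tie with probability at least $1/(4\ell)$. Thus a third of the examples are each tied with probability $\Omega(1/(\ell\log n))$. ■

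## 4 Learning over a layered structure

A *layered instance* consists of attributes partitioned into a sequence of layers, and a list of *tests* $(a,b)$, which are pairs of distinct outcomes. Lists may contain repetitions, and fractions of a list count them. A *layered net* is a net on a subset $\Pi$ of the attributes whose order respects the layers. It *passes* $(a,b)$ if $a+b\subseteq\Pi$ and $a\not\leadsto b$.

**Proposition 3** *There are a constant $\varepsilon>0$ and a polynomial-time map from $\mathcal G$ to an instance with five layers, with $|a+b|$ bounded by a constant in every test, such that:*

- *if $\mathcal G$ is 3-colourable, some layered net on all the attributes passes every test;*
- *otherwise every layered net fails at least a fraction $\varepsilon$ of the tests.*

The improving sequences will write an encoded pair of vertices into the attributes, read their colours from the tables, and erase the pair again. Before constructing the tests, we need a way of checking such an encoding that survives the loss of a constant fraction of them.

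### 4.1 A robust conjunction

We use the following fact [9]. For each $\omega>0$ there is a $d$ such that, for every square $N$, one can construct in polynomial time a $d$-regular multigraph on $N$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\omega$.

**Lemma 1.** *Given $T\ge1$, one can construct in time $2^{O(T)}$ a directed acyclic multigraph $H$ and a nonempty set $B$ of pairs of vertices with two properties. Every path joining a pair of $B$ has at least $T$ edges. After deletion of any fraction $1/8000$ of the edges, at least $9/10$ of these pairs are still joined.*

*Proof:* Take an expander with $\omega=1/2$ on $N=2^{O(T)}$ vertices, with $N\ge2d^T$. Let $\delta=1/2000$ and $k=\lceil2\ln(N+1)/\delta^2\rceil$. The vertices of $H$ are $s_\lambda$, $t_\lambda$ and $(\tau,\lambda)$, where $\lambda$ is a vertex of the expander and $\tau\in\{0,1\}^k$.

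Draw $j\in\{1,\dots,k\}$, $u\in\{0,1\}^{j-1}$ and $v,v'\in\{0,1\}^{k-j}$ uniformly, and put $\tau=u0v$ and $\tau'=u1v'$. Draw a uniform directed edge $\lambda\lambda'$ of the expander. The graph $H$ has four equally long lists of edges, distributed as
$$s_\lambda\to(\tau,\lambda),\qquad(\tau,\lambda)\to t_\lambda,\qquad(\tau,\lambda)\to(\tau',\lambda),\qquad(\tau,\lambda)\to(\tau',\lambda').$$
It is acyclic because $\tau<\tau'$. Let $B$ consist of the pairs $(s_\lambda,t_{\lambda'})$ with $\lambda,\lambda'$ at distance at least $T$ in the expander. Then $|B|\ge N^2/2$ and the first property holds.

The deletion removes at most a fraction $\delta$ of each list. Let $R(x)$ be the set of $\lambda$ such that $x$ still reaches $t_\lambda$, and let $c(x)=|R(x)|$. Let $P^b_{u,\lambda}$ be the law of $c(ubv,\lambda)$ for uniform $v$.

For fixed $\lambda$ and uniform $\sigma\in\{0,1\}^k$, the chain rule gives
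$$\sum_jI\big(c(\sigma,\lambda);\sigma_j\mid\sigma_{<j}\big)\le\ln(N+1).$$
By Pinsker's inequality, the information given $\sigma_{<j}=u$ is at least half the squared total variation distance between $P^0_{u,\lambda}$ and $P^1_{u,\lambda}$. So this distance is at most $\delta$ on average.

Let $x\to x'$ be a random edge of the third list, or of the fourth. Since $\lambda,\lambda'$ are exchangeable, the laws of $(c(x),c(x'))$ and $(c(x'),c(x))$ are within $2\delta$. A surviving edge has $R(x')\subseteq R(x)$. Hence $\Pr[c(x)<c(x')]\le\delta$, then $\Pr[c(x)>c(x')]\le3\delta$, and finally $\Pr[R(x)\ne R(x')]\le4\delta$.

Therefore $R(\tau,\lambda)=R(\tau',\lambda')=R(\tau,\lambda')$ except with probability $8\delta$. By averaging, fix $\tau$ such that $R(\tau,\cdot)$ differs across at most a fraction $10\delta$ of the expander's edges, and at most $10\delta N$ vertices $(\tau,\lambda)$ have lost their edge from $s_\lambda$ or to $t_\lambda$.

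Partition the expander according to $R(\tau,\cdot)$. A class of size at most $N/2$ sends at least a quarter of its edges outside, so such classes cover at most $40\delta N$ vertices. Thus all but $50\delta N$ vertices lie in a single class and keep both edges. For two of these vertices, $\lambda'\in R(\tau,\lambda')=R(\tau,\lambda)$, so $s_\lambda$ reaches $t_{\lambda'}$. At most $100\delta N^2\le|B|/10$ pairs are lost. ■

A *rule* $P\to g$ derives an atom $g$ from a set $P$ of atoms. All our rule systems have boundedly many premises per rule, and their atoms can be ordered so that premises precede conclusions. We call the members of $B$ *pointers*.

**Lemma 2.** *Fix $0<\gamma<1$. Given a square $\nu$, one can construct in polynomial time three lists of rules, with inputs $y_1,\dots,y_\nu$ and $p_\beta$ ($\beta\in B$) and with output $o$, such that:*

*(a) A set of inputs from which $o$ is derivable contains some $p_\beta$. If it contains only one, then it contains more than $(1-\gamma)\nu$ of the $y_v$.*

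*(b) If a sufficiently small constant fraction of each list is deleted, then for at least $7/8$ of the pointers $\beta$, the output is derivable from $p_\beta$ and any set of at least $(1-\gamma/8)\nu$ of the $y_v$.*

*Proof:* Take an expander on $\{1,\dots,\nu\}$ with $(4\omega/\gamma)^2\le\gamma/4$. Let $\Phi(S)$ be the set of vertices with at least a fraction $1-\gamma/2$ of their neighbours in $S$. If $S$ has density $\sigma$, the fraction of a random vertex's neighbours in $S$ has mean $\sigma$ and variance at most $\omega^2\sigma(1-\sigma)$. Chebyshev's inequality gives
$$\sigma\le1-3\gamma/4\ \Rightarrow\ |\Phi(S)|\le\gamma|S|/4,\tag{1}$$
$$\sigma\ge1-\gamma/4\ \Rightarrow\ |\Phi(S)|\ge(1-\gamma/8)\nu.\tag{2}$$

Apply Lemma 1 with the least $T$ such that $4^T>\nu$. There is an atom $g(v,w)$ for each $v$ and each vertex $w$ of $H$. The three lists are:

- $\{p_\beta,y_v\}\to g(v,s)$, for all $\beta=(s,t)$ and $v$;
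- $\{g(u,w):u\in I\}\to g(v,w')$, for all edges $ww'$, all $v$, and all sets $I$ of neighbours of $v$ with $v\in\Phi(I)$;
- $\{p_\beta,g(v,t)\}\to o$, for all $\beta=(s,t)$ and $v$.

(a) The first assertion is clear. Suppose the only pointer is $(s,t)$, and the given $y_v$ form a set $Y$ of density at most $1-\gamma$. Let $S_0$ be the least superset of $Y$ with $\Phi(S_0)\subseteq S_0$. By (1), the iteration $S\mapsto Y\cup\Phi(S)$ never exceeds density $1-3\gamma/4$, so neither does $S_0$. The sets $S_\ell=\Phi^\ell(S_0)$ decrease, and $S_T=\emptyset$ by (1). By induction, $g(v,w)$ is derivable only if $s$ reaches $w$ and $v\in S_{\mathrm{dist}(s,w)}$. So $o$ is not derivable.

(b) Call an edge or a pointer *damaged* if it has lost rules for more than $\gamma\nu/8$ values of $v$. By Markov's inequality and Lemma 1, at least $7/8$ of the pointers are undamaged and have an undamaged path. By (2), at each vertex $w$ of this path at least $(1-\gamma/4)\nu$ atoms $g(v,w)$ are derivable. At its end, a surviving rule derives $o$. ■

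### 4.2 From colourings to rules

We use PCPs of proximity in the following form [7, 8]. There is a constant $\gamma_0>0$ such that any circuit can be turned, in polynomial time, into a list of constraints of bounded arity on its inputs and on additional Boolean variables, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates at most a fraction $\gamma_0$ of them, its input part is within relative distance $1/100$ of an accepted input.

Encode the vertices of $\mathcal G$ by an explicit binary linear code of polynomial length and relative distance at least $1/3$, for instance Reed–Solomon concatenated with Hadamard. Take two *slots* of variables, each as long as a codeword. Consider four circuits, which check respectively that:

1. slot 1 holds a codeword;
2. slot 2 holds a codeword;
3. the two slots encode the same vertex;
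4. the two slots encode adjacent vertices.

The first two read only their own slot. Turn the circuits into four lists of constraints with disjoint additional variables. Add to each list an always true unary constraint on each of its input variables. By uniform repetition, arrange that these make up half of each list, and that all lists have the same square length $\nu$. The *variables of index $v$* are those of the $v$-th constraints of the four lists.

Let $\gamma=\min(\gamma_0/4,1/400)$ and take $B$ from Lemma 2. A *token* is a literal or a pointer, and a *state* is a set $q$ of tokens. A *lock* is a singleton $\{j\}$, where $j$ is a token, or a set $B\setminus\{\beta\}$. We define three rule systems on disjoint sets of atoms.

- $\Gamma_1$ has an atom $Y_j$ for each token, meaning that $j$ is present. For $t=1,2$ it contains a copy of Lemma 2 with output $G_t$ and $p_\beta=Y_\beta$. This copy is fed by *local rules* $\{Y_j:j\in S\}\to y_v$, one for each set $S$ of literals forming a satisfying assignment of the $v$-th constraint of list $t$.
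- $\Gamma_2$ is built in the same way for $t=3,4$. It also has, for slots $t$ and colours $c\neq c'$, the *colour rules*
$$K_{t,c}\to K'_{t,c},\qquad\{G_3,K'_{1,c},K'_{2,c'}\}\to\mathit{Bad},\qquad\{G_4,K'_{1,c},K'_{2,c}\}\to\mathit{Bad}.$$
- $\Gamma_3$ has an atom $Y_k$ for each lock, meaning that no token of $k$ is present. It contains one copy of Lemma 2, with output $V$ and $p_\beta=Y_{B\setminus\{\beta\}}$. Its local rules are $\{Y_{\{j\}}:j\in S\}\to y_v$, where $S$ consists of one literal of each variable of index $v$.

The local rules of each copy form one list, and each colour rule is a list by itself. The total number of lists is constant.

**Lemma 3.** *If $\mathcal G$ is 3-colourable, there are sets $K(q)$ of atoms $K_{t,c}$, increasing with $q$, such that for every state $q$:*

*(a) for $t=1,2$, if $G_t$ is derivable from $\{Y_j:j\in q\}$, then $K(q)$ contains some $K_{t,c}$;*

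*(b) if $\mathit{Bad}$ is derivable from $\{Y_j:j\in q\}\cup K(q)$, then $V$ is not derivable from $\{Y_k:k\cap q=\emptyset\}$.*

*Proof:* An index is *clean* if none of its variables has both literals in $q$. The state is *spoiled* if it has at least two pointers or at least $\gamma\nu$ unclean indices. It *carries* a vertex in a slot if it contains the literals of that vertex's codeword in at least $19/20$ of the positions. Fix a proper colouring. Put $K_{t,c}$ in $K(q)$ if $q$ is spoiled or carries a vertex of colour $c$ in slot $t$.

Let $q$ be unspoiled. It carries at most one vertex per slot: otherwise a fraction $1/3-1/10$ of the slot's variables would have both literals, making too many indices unclean.

Moreover, if $G_t$ is derivable, then $q$ carries vertices accepted by circuit $t$. Indeed, by Lemma 2(a), for all but $2\gamma\nu$ indices the index is clean and $q$ contains a satisfying assignment of the constraint in list $t$. The exceptions are at most a fraction $4\gamma$ of each half of the list. Take a total assignment that agrees with $q$ on every variable having exactly one literal in $q$. Its input part is within $1/100$ of an accepted input. So $q$ contains the literals of that input on all but a fraction $1/100+4\gamma\le1/50$ of the input positions, hence on all but $1/25$ of each slot concerned.

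This proves (a). For (b), suppose both atoms are derivable. Deriving $\mathit{Bad}$ requires a pointer $\beta\in q$. Deriving $V$ then requires that $\beta$ be the only pointer, so $p_\beta$ is the only pointer input available in $\Gamma_3$. By Lemma 2(a), $q$ is unspoiled. The rule that derives $\mathit{Bad}$ now gives one vertex two colours, or two adjacent vertices the same colour. ■

**Lemma 4.** *Let $\delta>0$ be a sufficiently small constant. Delete at most a fraction $\delta$ of each list of rules. Let $U$ be a set of literals that contains both literals of all variables of index $v$, for all but $\delta\nu$ indices. Then at least $3/8$ of the pointers $\beta$ have the following property. The graph $\mathcal G$ is 3-colourable if there is a relation "$g$ holds at $q$", between atoms and states $q\subseteq U+\beta$, such that:*

*(H1) $Y_j$ holds at $q$ if $j\in q$. Also $Y_k$ holds at $q$ if $k=B\setminus\{\beta\}$, or if $k=\{j\}$ with $j\in U\setminus q$.*

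*(H2) If the premises of a surviving rule hold at $q$, its conclusion holds at $q$. For $\Gamma_2$ it also holds at every larger state within $U+\beta$.*

*(H3) For $t=1,2$, if $G_t$ holds at $q$ then some $K_{t,c}$ does.*

*(H4) $\mathit{Bad}$ and $V$ never hold at the same state.*

*Proof:* The colour rules survive. All but $O(\delta)\nu\le\gamma\nu/8$ indices have their literals in $U$ and keep all their local rules. At least $3/8$ of the pointers satisfy Lemma 2(b) in all five copies. Let $\beta$ be one of them.

For a vertex $x$ and $t=1,2$, extend the codeword of $x$ to a satisfying assignment of list $t$. Let $q_t(x)$ consist of $\beta$ and those literals of this assignment that lie in $U$. By (H1) and (H2), $G_t$ holds at $q_t(x)$. By (H3), some $K_{t,c}$ holds there. Put $F_t(x)=c$.

Suppose circuit $t\in\{3,4\}$ accepts the codewords of $x,y$. Extend them to a satisfying assignment of list $t$. Let $q$ be the union of $q_1(x)$, $q_2(y)$ and the literals of this assignment that lie in $U$. No variable has both literals in $q$. By (H1) and (H2), the atoms $G_t$, $V$, $K'_{1,F_1(x)}$ and $K'_{2,F_2(y)}$ all hold at $q$. By (H4), no rule for $\mathit{Bad}$ applies. Hence $F_1=F_2$, and this is a proper colouring. ■

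### 4.3 From rules to tests

Give the literals distinct nonzero labels $h(j)\in\mathbb F_2^r$, with $r$ minimal. Give all pointers the label $0$. The tokens of a lock $k$ then share a label $h(k)$. The five layers are:

1. the attributes $M_1,M_2,Z_1,Z_2,Z_3$;
2. *selectors* $Q_{\alpha,b}$, for $\alpha\in\mathbb F_2^r$ and $b\in\mathbb F_2$;
3. an attribute $A_k$ for each lock;
4. the tokens;
5. the atoms.

Let $\mu_1=\emptyset$, $\mu_2=M_1$, $\mu_3=M_1+M_2$, and $\mu_i^+=\mu_i+Z_i$. Below, "$X$ prefers 1 at $z$" stands for the test $(z+X,z)$, and "$X$ prefers 0 at $z$" for the test $(z,z+X)$. Unless stated otherwise, $i$ ranges over $1,2,3$.

- (T0) $M_1$ prefers 1 at $\mu_1$, $M_2$ prefers 1 at $\mu_2$, and $Z_i$ prefers 1 at $\mu_i$.

For each lock $k$:

- (T1) $A_k$ prefers 1 at $\mu_i$ and 0 at $\mu_i^+$.
- (T2) For each $\alpha$, with $Q=Q_{\alpha,\alpha\cdot h(k)}$: $Q$ prefers 0 at $\mu_i^+$, and $A_k$ prefers 1 at $\mu_i^++Q$.
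- (T3) $(\mu_3+Y_k,\ \mu_3^++A_k)$.

For each token $j$:

- (T4) $j$ prefers 1 at $\mu_i$ and 0 at $\mu_i^+$. A pointer $j$ also prefers 0 at $\mu_i^++A_{B\setminus\{j\}}$.
- (T5) For each $\alpha$: $(\mu_i^++Q_{\alpha,1+\alpha\cdot h(j)},\ \mu_i^++j)$.
- (T6) $(\mu_i+j,\ \mu_i^++A_{\{j\}})$.
- (T7) $(\mu_i+j,\ \mu_i^++Y_j)$, for $i\le2$ and $Y_j$ in $\Gamma_i$.

Finally:

- (T8) For each rule $P\to g$ of $\Gamma_i$: the test $(\mu_i+P,\ \mu_i^++g)$ if $i\le2$, and $(\mu_3+g,\ \mu_3^++P)$ if $i=3$.
- (T9) $(\mu_1+G_t,\ \mu_2^++K_{t,1}+K_{t,2}+K_{t,3})$ for $t=1,2$, and $(\mu_2+\mathit{Bad},\ \mu_3^++V)$.

The *locks of a token* $j$ are $\{j\}$ and, if $j$ is a pointer, $B\setminus\{j\}$. The *packet* of $j$ consists of its tests (T4)–(T7) and the tests (T1)–(T3) of its locks. Within a packet, tests not indexed by $\alpha$ are repeated $2^r$ times, so every packet has size $\Theta(2^r)$. We form a constant number of families:

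- the packets of all pointers;
- for all indices $v$ together, the packets of both literals of each variable of index $v$;
- for each list of rules, its tests (T8);
- each test of (T0) and (T9) by itself.

The instance consists of these families, repeated to a common length. We now prove the two halves of Proposition 3.

*Proof (colourable case):* The *phase* of an outcome is 1 plus the number of $M_1,M_2$ it contains. The outcome is *open* if it contains no $Z_i$, and *closed* otherwise. The tables of the first four layers are as follows.

- $M_1$ and $Z_1$ prefer 1. Both $M_2$ and $Z_2$ prefer the value of $M_1$, and $Z_3$ prefers that of $M_2$.
- Selectors prefer 0.
- $A_k$ prefers 1 iff the outcome is open or contains some $Q_{\alpha,\alpha\cdot h(k)}$.
- A token $j$ prefers 1 iff the outcome is open or contains some $A_k$ with $j\in k$.

Let $z$ be an outcome with token set $q$. Its *facts* in $\Gamma_1$ are the $Y_j$ with $j\in q$. In $\Gamma_2$ they are the $Y_j$ with $j\in q$ together with $K(q)$, from Lemma 3. In $\Gamma_3$ they are the $Y_k$ such that $k\cap q=\emptyset$ and either $z$ is open or $A_k\in z$.

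Let $C_i(z)$ be the set of atoms derivable in $\Gamma_i$ from the facts together with the atoms that belong to $z$. An atom of $\Gamma_i$ is *supported* if it is a fact, or the conclusion of a rule with premises in $C_i(z)$. Order the atoms so that premises come first. Being supported then depends only on earlier attributes. The preferred values of the atoms of $\Gamma_i$ are:

| | phase $<i$ | phase $i$, open | phase $i$, closed | phase $>i$ |
|---|---|---|---|---|
| $i=1,2$ | 0 | 0 iff supported | 0 | 1 |
| $i=3$ | 0 | 1 iff supported | 1 iff supported | |

Tests (T0), (T1), (T2) and (T4) pass by inspection. For any other test, suppose there is an improving sequence from $a$ to $b$. No attribute of the first layer falls along it, so only those in $b$ can rise. No selector rises, so selectors are present only in (T5).

In (T5), only locks with $h(k)\ne h(j)$ can rise. They do not contain $j$, so $j$ cannot rise. In the remaining tests, no lock rises once the outcome is closed. In (T6), $A_{\{j\}}$ is therefore present throughout the closed part, and $j$ cannot fall.

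We next record two invariants.

(I1) *For $i\le2$, while the outcome is open and in phase $i$, the facts, $C_i$ and the supported atoms of $\Gamma_i$ can only grow.* Indeed, tokens only rise, and an atom falls only when it remains derivable.

(I2) *In phase 3 without selectors, the facts, $C_3$ and the supported atoms of $\Gamma_3$ can only shrink.* Indeed, tokens only rise in the open part. In the closed part no lock rises, and no token of $k$ falls while $A_k$ is present. An atom rises only when it is already derivable.

By (I1), in (T7) and in (T8) with $i\le2$, the atom that should rise is supported throughout the open part. It prefers 0 in the closed part too, so it never rises. In (T3) and in (T8) with $i=3$, the atom that should fall is supported at the end. By (I2) it is supported throughout, so it never falls.

In the first kind of test (T9), consider the moment when $M_1$ rises, and let $q$ be the token set. The outcome is open. All atoms of $\Gamma_1$ are 0, since they cannot fall later. By (I1), $G_t\in C_1$, so $G_t$ is derivable from the facts alone. By Lemma 3(a), $K(q)$ contains some $K_{t,c}$. This atom prefers 0 during the whole sequence, so it cannot rise.

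In the last test, consider the moment when $M_2$ rises. The outcome is open. All atoms of $\Gamma_2$ are 0, since they cannot fall later. All atoms of $\Gamma_3$ are 0, since they could not rise earlier. By (I1) and (I2), both $\mathit{Bad}$ and $V$ are derivable from the facts. This contradicts Lemma 3(b). ■

*Proof (converse):* Suppose a layered net fails less than a fraction $\varepsilon$ of the tests, for a small constant $\varepsilon$. It then fails a fraction $O(\varepsilon)$ of each family, and it passes (T0) and (T9).

Call a token *good* if fewer than $2^r/4$ entries of its packet fail. In particular, it passes all tests of its packet that are not indexed by $\alpha$. Let $U$ be the set of good literals, and delete the rules whose tests fail. By Markov's inequality, the hypotheses of Lemma 4 hold, and we can choose a good pointer $\beta$ with the property stated there. All states below are subsets of $U+\beta$, and $k$ denotes a lock of a token in $U+\beta$.

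*Step 1: if $j\in U+\beta$ and $h(j)\ne h(k)$, then $j$ prefers 0 at $\mu_i^++A_k$.* Half of all $\alpha$ satisfy $\alpha\cdot h(k)=1+\alpha\cdot h(j)$. For one of them, both (T2) and (T5) pass. If $j$ preferred 1, we could start at $\mu_i^++Q$, raise $A_k$, lower $Q$, raise $j$ and lower $A_k$. This contradicts (T5).

*Step 2 (erasing): $\mu_i+q\leadsto\mu_i^+$, and $\mu_i+q\leadsto\mu_i^++A_k$ if $k\cap q=\emptyset$.* Raise $A_k$ if required, then raise $Z_i$. By (T4) and Step 1, every token of $q$ prefers 0 at the target outcome. Apply Observation 1.

*Step 3 (writing): $\mu_i+q\leadsto\mu_i+q'$ whenever $q\subseteq q'$.* It suffices to show that every $j\in(U+\beta)\setminus q$ prefers 1 at $\mu_i+q$. Suppose not. We may discard the tokens of $q$ that come after $j$. From $\mu_i+j$, raise $q$ using (T4) and Observation 1. Then lower $j$, and erase $q$ with the lock $\{j\}$. This contradicts (T6).

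These sequences remain improving when atoms are present, since atoms form the last layer. Say that an atom of $\Gamma_i$ *holds at $q$* if it belongs to $\Pi$ and, at $\mu_i+q$, it prefers 0 (for $i\le2$) or 1 (for $i=3$). We check (H1)–(H4) by showing that any violation gives a sequence forbidden by a passed test.

- (H1) If $j\in q$ and $Y_j$ does not hold, start at $\mu_i+j$, write $q$, raise $Y_j$ and erase. This contradicts (T7). If $k\cap q=\emptyset$ and $Y_k$ does not hold, start at $\mu_3+Y_k$, write $q$, lower $Y_k$ and erase with the lock $k$. This contradicts (T3).
- (H2) For $i\le2$, suppose $P$ holds at $q$ and $g$ does not hold at $q'\supseteq q$. Start at $\mu_i+P$, write $q$, lower $P$ by Observation 1, extend to $q'$, raise $g$ and erase. For $i=3$, start at $\mu_3+g$, write $q$, lower $g$, raise $P$ and erase. Both contradict (T8).
- (H3) Start at $\mu_1+G_t$, write $q$, lower $G_t$, raise $M_1$, raise the three $K_{t,c}$ and erase. This contradicts (T9).
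- (H4) Start at $\mu_2+\mathit{Bad}$, write $q$, lower $\mathit{Bad}$, raise $M_2$, raise $V$ and erase. This contradicts (T9).

By Lemma 4, $\mathcal G$ is 3-colourable. ■

## 5 Learning both the graph and the tables

We now prove Theorem 1. As in Example 1, we take products of pairs that ought to be incomparable, and label the resulting outcomes by parity. Since the learner may interleave the attributes of different factors, the same parity examples must also enforce the order of the attributes.

### 5.1 Incomparable pairs

**Lemma 5.** *There are constants $\varepsilon,\kappa>0$ such that $\mathcal G$ can be mapped in polynomial time to seven layers of attributes and $J$ pairs of outcomes, each pair involving at most $\kappa$ attributes. Each pair has a* tag*, an attribute present in both of its outcomes and in no other pair. Moreover:*

- *if $\mathcal G$ is 3-colourable, there is a layered net on all attributes in which tags always prefer 1 and no pair is comparable;*
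- *otherwise, for every layered net on a set $\Pi$, at least $\varepsilon J$ pairs are comparable or not contained in $\Pi$.*

*Proof:* Add to Proposition 3 a first layer with one attribute $W$, and a last layer with a tag $\Lambda_e$ for each entry $e=(a,b)$ of the list. Replace $e$ by the pair $\{a+\Lambda_e,\ b+W+\Lambda_e\}$.

In the colourable case, let the new attributes prefer 1 and influence no table. One direction of comparability is excluded by the test, and the other by $W$.

In the other case we may assume $W\in\Pi$. Reversing all tables preserves comparability, so we may assume that $W$ prefers 1. Apply Proposition 3 to the restriction in which $W$ and the tags are 0. If $e$ fails and its pair is contained in $\Pi$, then $a+\Lambda_e\leadsto b+\Lambda_e\leadsto b+W+\Lambda_e$. ■

### 5.2 The sample

Choose $L=\Theta(\eta^{-2})$ large enough that $2\sqrt{2/(\varepsilon L)}\le\eta/8$ and $4^L\ge8(4\kappa+14)L$. Put
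$$\theta=\frac{\eta}{8L}\le\frac\varepsilon2,\qquad p=\frac{\theta}{(8\kappa+28)L}.$$
Choose $D=\Theta(\eta^{-7})$ such that $(2/3)^{D/2}\le\eta/8$ and $e^{-pD/16}+6/\sqrt{pD}\le\eta/2$.

The attributes form $D$ disjoint *blocks*. A block contains $L$ copies of Lemma 5, whose layers are numbered consecutively from 1 to $7L$. It also contains a helper $O$ and *fences* $F_0,\dots,F_{7L}$. Its *intended order* is $O$, $F_0$, layer 1, $F_1$, layer 2, and so on.

List the following precedence requirements. For each pair of each copy, and each attribute $X$ of that pair, in layer $\ell$ say, require $F_{\ell-1}$ before $X$ and $X$ before $F_\ell$. Also list $J$ times each requirement that $F_{\ell-1}$ come before $F_\ell$.

A *triple* $(S;X,Y)$ is *violated* by an order if $S$ comes after both $X$ and $Y$. Replace each requirement "$X$ before $X'$" by the two triples $(X;O,X')$ and $(O;X,X')$. The intended order violates neither. An order that breaks the requirement violates one of them, since $X'$ is then not the last of the three.

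This gives at most $(4\kappa+14)LJ$ triples. Repeat their list until its length $t$ satisfies $(4J)^L\le8t\le2(4J)^L$. Add to the block a *switch* attribute for each of the $t$ entries. Switches come first in the intended order.

There are two kinds of *question* for a block.

- A *test question* chooses one pair in each copy. Its $2^L$ *points* are obtained by taking one outcome from each chosen pair. All other attributes of the block are 0.
- An *order question* chooses an entry $(S;X,Y)$ and a bit $\sigma$. It has a single pair of points. In both, the switch of the entry is 1, $S=\sigma$, $X\oplus Y=\sigma$, and the other attributes of the block are 0.

A *global question* chooses a question for every block, and its points are all combinations of the blocks' points. Label the two members of every pair $+1$ and $-1$, and let $\chi(z)$ be the product of the labels chosen in $z$. The sample is
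$$\mathcal E=\{z\succ z' : z,z'\text{ are points of the same global question},\ \chi(z)=1,\ \chi(z')=-1\}.$$
It is constructed in time $|\mathcal G|^{O(DL)}=|\mathcal G|^{O(\eta^{-9})}$.

A point determines its question, through the switches, the attributes $S$ and the tags. A global question with $d$ pairs contributes $4^{d-1}$ examples. So in a uniformly random example the questions of the blocks are independent. Each is an order question with probability between $1/2$ and $2/3$, and is uniform within its kind.

### 5.3 The colourable case

**Proposition 4** *If $\mathcal G$ is 3-colourable, then $\mathrm{acc}(\mathcal E)=1$.*

*Proof:* Give each block its own tables, in the intended order. Switches prefer 1. When no switch is on, each copy uses the net of Lemma 5, and the other attributes prefer 1. When exactly the switch of $(S;X,Y)$ is on, the last attribute of this triple prefers the value of $S$, and all others prefer 1. When several switches are on, every attribute prefers 1.

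Add to the graph of improving flips an edge $z'\to z$ for every example $z\succ z'$. It suffices to show that there is no cycle. A cycle must use an example. Switches never fall, so they are constant along the cycle. For the same reason, so is $S$ in each block with a switch on, and so are the tags in the other blocks. All examples on the cycle therefore come from one global question.

The cycle thus contains an improving sequence from a point with $\chi=1$ to a point of that question with $\chi=-1$. These points differ in some pair. If it belongs to a copy, projecting the sequence onto the copy contradicts Lemma 5. Otherwise it is the pair of an order question. For $\sigma=1$ its members are $01$ and $10$, and $X,Y$ both prefer 1. For $\sigma=0$ they are $00$ and $11$, and $X,Y$ prefer opposite values. Neither pair is comparable. ■

### 5.4 The non-colourable case

**Proposition 5** *If $\mathcal G$ is not 3-colourable, every completion of every acyclic CP-net has accuracy at most $1/2+\eta$. This remains true if a different completion of the net may be used for each global question.*

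Fix the net and the completions. Draw the global question of a uniform example, and then a uniform point $z$ of that question. Let $\rho(z)\in[0,1]$ be the fraction of the question's points ranked below $z$. Comparisons between points of equal parity contribute equally to $\mathbb E[\rho\mid\chi=1]$ and $\mathbb E[\rho\mid\chi=-1]$. It follows that
$$\text{accuracy}=\tfrac12+2\,\mathbb E[\rho\chi].\tag{3}$$
Before proving Proposition 5 we give a way of bounding this correlation. Write $z^i$ for the point obtained from $z$ by taking the other member of pair $i$.

**Lemma 6.** *Consider any conditioning of this distribution that is invariant under $z\mapsto z^i$ for all $i$ in a nonempty set $I$. Let $d_i$ be real functions such that $d_i(z^i)=-d_i(z)$, and $d_i(z)>0$ only if $z^i\leadsto z$. Then, with averages taken over $I$,*
$$|\mathbb E[\rho\chi]|\le\big\|1-\operatorname{avg}|d_i|\big\|_2+\big\|\operatorname{avg}d_i\big\|_2.$$

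*Proof:* Put $\Delta_i=\rho(z)-\rho(z^i)$. Then $\Delta_id_i\ge0$, and invariance gives
$$\big|\mathbb E[\rho\chi|d_i|]\big|=\tfrac12\big|\mathbb E[\Delta_i\chi|d_i|]\big|\le\tfrac12\mathbb E[\Delta_id_i]=\mathbb E[\rho d_i].$$
Average over $i$, add the term $\mathbb E[\rho\chi(1-\operatorname{avg}|d_i|)]$, and use $|\rho|\le1$. ■

*Proof of Proposition 5:* In each block, let $\Pi$ be the set of attributes of the copies that the net's order places between their two fences. Call the block *sound* if its fences are in order and, in each copy, at most $\theta J$ pairs are not contained in $\Pi$.

*Case 1: at least half of the blocks are sound.* Except with probability $\eta/8$, some sound block receives a test question. Take the first such block. Except with a further probability $L\theta=\eta/8$, all its $L$ chosen pairs are contained in $\Pi$. Condition on this, and on the questions and points of all other blocks. The $L$ copies remain independent.

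Fix the outcomes of the copies before copy $i$. The restriction to the attributes of copy $i$ in $\Pi$ is a layered net, and it does not depend on the outcomes of later copies. By Lemma 5, it makes comparable a fraction $f_i\ge\varepsilon-\theta\ge\varepsilon/2$ of the pairs contained in $\Pi$.

If the chosen pair is incomparable in this net, put $d_i=0$. Otherwise put $d_i=1/f_i$ at its better member and $d_i=-1/f_i$ at its worse member. Given the earlier copies,
$$\mathbb E[d_i]=0,\qquad\mathbb E|d_i|=1,\qquad\mathbb E[d_i^2]\le2/\varepsilon.$$
So both $d_i$ and $|d_i|-1$ are martingale differences, and each norm in Lemma 6 is at most $\sqrt{2/(\varepsilon L)}$. Including the exceptional events, $|\mathbb E[\rho\chi]|\le3\eta/8$.

*Case 2: more than half of the blocks are not sound.* In such a block, at least $\theta J$ triples of the list before repetition are violated. So the block receives an order question with a violated triple with probability at least $p$. Let $I$ be the set of blocks that receive such a question. By Chernoff's bound, $|I|\ge pD/4$ except with probability $e^{-pD/16}$.

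Condition on $I$, on the entries chosen in its blocks, and on the questions and points of the other blocks. For $i\in I$, name the attributes of the triple $X_i,Y_i,S_i$, in the order of the net. The values of all the $X_i$ and $Y_i$ are independent fair bits, and $S_i=X_i\oplus Y_i$.

Consider the best outcome of the restriction to $X_i,Y_i$, all other attributes having their values in $z$. Let $u_i=1$ if $X_i$ agrees with this best outcome, and $u_i=-1$ otherwise. Define $v_i$ likewise for $Y_i$. Put $d_i=u_i+v_i$, so that $|d_i|=1+u_iv_i$. The best outcome is reachable from its complement, so Lemma 6 applies.

Now $u_i$ is the bit of $X_i$, coded as $\pm1$, times a sign determined by earlier attributes. The same holds for $v_i$ and for $u_iv_i$ with the bit of $Y_i$. Every $S_j$ is determined by bits that precede it, because its triple is violated. Hence each of the families $(u_i)$, $(v_i)$ and $(u_iv_i)$ is orthonormal. Lemma 6 gives the bound $3/\sqrt{|I|}$. Altogether,
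$$|\mathbb E[\rho\chi]|\le e^{-pD/16}+6/\sqrt{pD}\le\eta/2.$$

In both cases, (3) gives accuracy at most $1/2+\eta$. ■

Propositions 4 and 5 prove Theorem 1.

### 5.5 Consequences

**Corollary 1.** *Deciding whether a sample is strongly consistent with some acyclic CP-net is NEXP-complete. So is deciding whether it is weakly consistent with one.*

*Proof:* For membership, guess the order and the tables, and inspect the graph of improving flips. Hardness for strong consistency is immediate. Suppose our sample is weakly consistent with a net. Within a global question, no improving sequence leads from a point with $\chi=1$ to one with $\chi=-1$. So each question has a completion satisfying all its examples, and Proposition 5 shows that $\mathcal G$ is 3-colourable. ■

**Corollary 2.** *No language in NP contains all samples with $\mathrm{acc}(\mathcal E)=1$ and excludes all sufficiently large samples with $\mathrm{acc}(\mathcal E)\le1/2+(\log s)^{-1/11}$.*

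*Proof:* Take $\eta=1/\lceil\log|\mathcal G|\rceil$. The reduction runs in quasi-polynomial time and $\log s=O(\eta^{-10})$. So $\eta\le(\log s)^{-1/11}$ for large inputs. Such a language would put NEXP in nondeterministic quasi-polynomial time, contradicting the nondeterministic time hierarchy theorem. ■

**Corollary 3.** *Assume NEXP $\ne$ PSPACE. For every constant $0<\eta<1/2$ and every polynomial $f$, there are infinitely many samples with $\mathrm{acc}(\mathcal E)=1$ on which no acyclic CP-net with tables computed by circuits of size $f(s)$ has a completion of accuracy above $1/2+\eta$.*

*Proof:* In polynomial space one can enumerate such nets and the subsets of $\mathcal E$, and test whether a subset forms a cycle with the improving flips. If the statement failed, this would decide the gap problem of Theorem 1. ■

## 6 Conclusion

When both the graph and the tables are unknown, the choice between implication and consistency made in [2] separates NP from NEXP. Implication always has small witnesses. For strong consistency, even the distinction between a perfect fit and accuracy $1/2+\eta$ is NEXP-hard. Proposition 2 and Corollary 2 place the advantage over chance at which this distinction becomes intractable between two powers of $1/\log s$. We have not determined the exponent.

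The result depends on allowing arbitrarily many parents, since for bounded in-degree the problem is in PSPACE. The threshold $1/2$ also depends on measuring the accuracy of a completion, and does not hold for the rate of weak compatibility proposed in [2]. Indeed, suppose a fraction $f$ of a weakly compatible sample consists of swaps. The greedy net of Proposition 2 has rate at least $f$, and a random separable net has expected rate at least $f/2+3(1-f)/4$. One of these is at least $3/5$. The exact threshold for this rate remains open.

## References

1. Boutilier, C., Brafman, R.I., Domshlak, C., Hoos, H.H., Poole, D.: CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. Journal of Artificial Intelligence Research **21** (2004) 135–191
2. Lang, J., Mengin, J.: Learning preference relations over combinatorial domains (2008)
3. Lang, J., Mengin, J.: The complexity of learning separable ceteris paribus preferences. In: IJCAI (2009)
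4. Dimopoulos, Y., Michael, L., Athienitou, F.: Ceteris paribus preference elicitation with predictive guarantees. In: IJCAI (2009) 1890–1895
5. Koriche, F., Zanuttini, B.: Learning conditional preference networks. Artificial Intelligence **174**(11) (2010) 685–703
6. Alanazi, E., Mouhoub, M., Zilles, S.: The complexity of learning acyclic conditional preference networks. arXiv:1801.03968
7. Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S.: Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM Journal on Computing **36**(4) (2006)
8. Dinur, I., Reingold, O.: Assignment testers: towards a combinatorial proof of the PCP theorem. SIAM Journal on Computing **36**(4) (2006)
9. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the AMS **43**(4) (2006)
10. Hirahara, S., Ohsaka, N.: Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. arXiv:2401.00474
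11. Gál, A., Szegedy, M.: Fault tolerant circuits and probabilistically checkable proofs. In: Structure in Complexity Theory (1995)
12. Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths. Computers and Mathematics with Applications **1** (1975)
13. Guruswami, V., Manokaran, R., Raghavendra, P.: Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. In: FOCS (2008)
14. Chuzhoy, J., Khanna, S.: Polynomial flow-cut gaps and hardness of directed cut problems. Journal of the ACM **56**(2) (2009)
15. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
16. Chor, B., Fellows, M., Juedes, D.: Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps. In: WG (2004)
17. Papadimitriou, C.H., Yannakakis, M.: A note on succinct representations of graphs. Information and Control **71**(3) (1986)
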